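\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Sparse sampling of weighted functionals of random fields]{Optimal sparse sampling of weighted functionals of long-range dependent fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how many values of a homogeneous isotropic Gaussian field $\xi$ on $\R^n$ are needed to reproduce a weighted integral of $G(\xi)$ over a rectangle with all sides of order $T$. Here $G$ has Hermite rank $m$, the covariance $B$ varies regularly with index $-\alpha\in(-n/m,0)$, and the spectral density has the matching singularity at the origin and is bounded away from it. Sums whose terms involve at most $d$ of $N$ observations can attain a vanishing relative mean-square error if and only if $NB^{\lceil m/d\rceil}(T)\to\infty$. For continuous fields and arbitrary adaptive rules the condition is $NB(T)\to\infty$, whatever the rank. We also obtain the exact order of the minimal error for all $N$ up to a small multiple of $T^n$. It follows that sparse additive functionals are not rate optimal when $m\ge2$. An example shows that the spectral assumption cannot be dropped.
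\end{abstract}
\maketitle

\section{Introduction}

Many characteristics of spatial data, such as sample moments and volumes of excursion sets, are integrals of a nonlinear function of a random field. The field is measured at finitely many sites, and every measurement has a cost. It is therefore useful to know how few sites are enough and how the measured values should be combined.

Dobrushin and Major~\cite{DM} and Taqqu~\cite{Taqqu} showed that, under long-range dependence, sums and integrals of $G(\xi)$ are governed by the Hermite rank $m$ of $G$ and have non-Gaussian limits for $m\ge2$. For isotropic fields and weighted functionals see~\cite{Yad,IL,LO}. Leonenko and Taufer~\cite{LT} compared the integral with the corresponding sum in dimension one. Alodat and Olenko showed that their difference is negligible in mean square for weighted functionals of fields, first on rectangles~\cite{AO} and then on more general windows~\cite{AO2}. These sums use every point of the unit lattice in the window, that is, about $T^n$ observations. The cited papers do not ask whether so many are needed, or whether an additive functional makes the best use of them.

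Optimal sampling has been studied mainly for linear functionals, see Ritter~\cite{Ritter} and Stein~\cite{Stein}. Ngo and Ogawa~\cite{NO} and Altmeyer~\cite{Alt} considered nonlinear functionals of processes observed on a fine regular grid. In particular, Altmeyer proved that Riemann sums are rate optimal for Sobolev functions of Brownian motion. Lower bounds for arbitrary nodes are usually obtained from a test function that vanishes at the nodes and is made of compactly supported bumps. Bumps are not available for analytic covariances, such as the Cauchy covariance $(1+\|x\|^2)^{-\alpha/2}$. For linear quadrature, Vyb\'iral~\cite{Vyb}, Hinrichs, Krieg, Novak and Vyb\'iral~\cite{HKNV}, and Krieg and Vyb\'iral~\cite{KV} overcame this obstacle by means of sums of squares and a variant of the Schur product theorem.

In this paper we determine the order of the smallest error that can be reached with $N$ observations. We assume that the covariance and the spectral density are regularly varying, with $0<\alpha<n/m$, and that the sides of the rectangle are comparable (Assumptions~\ref{a1}--\ref{a3}). A rule has order $d$ if it is a sum of functions of at most $d$ observations each. Thus additive functionals have order one. If $B(t)\sim ct^{-\alpha}$ and $N$ does not exceed a small multiple of $T^n$, then the minimal mean-square error, divided by the variance of the integral, has the order
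\begin{equation}\label{intro}
\min\Bigl\{1,\Bigl(\frac{T^{a\alpha}}{N}\Bigr)^{\gamma}\Bigr\},\qquad
a=\Bigl\lceil\frac md\Bigr\rceil,\qquad \gamma=\frac{n-m\alpha}{n-a\alpha}.
\end{equation}
So additive functionals need $N\gg T^{m\alpha}$ observations, while rules of order $m$ need only $N\gg T^{\alpha}$. For continuous fields, no adaptive choice of the nodes and no function of the data improves the rate of rules of order $m$.

For $d=1$ or $m=1$ the problem is essentially linear. The error then has the Monte Carlo order, and our lower bound is a weighted, non-periodic relative of~\cite[Theorem~3]{KV}. To our knowledge, the rates for $m,d\ge2$ and the gap between additive and general rules are new. The main tool is a band-limited function of $m$ points that vanishes whenever $a$ of them coincide with the same node. It builds on the sum-of-squares idea of~\cite{Vyb,KV} and requires no separation of the nodes. The upper bound combines averaging over random nodes, see~\cite{Ritter}, with products of independent kernel estimates, a device familiar from the estimation of density functionals~\cite{BR}.

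Section~\ref{s2} contains the definitions and assumptions. Section~\ref{s3} establishes the optimal rate. Section~\ref{s4} gives the sharp threshold, the dependence on the weight, and a field without a spectral density for which a power of $\log T$ observations suffices. Section~\ref{s5} lists some open problems.

\section{Long-range dependent random fields and sampling rules for their functionals}\label{s2}

We write $|E|$ for the Lebesgue measure of a set, $\#U$ for cardinality, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L_p$. The Fourier transform is $\hat u(\lambda)=\int e^{i\langle\lambda,x\rangle}u(x)dx$, and its support is called the spectrum of $u$. Positive constants $c$ and $C$ may change from line to line. They never depend on $T$, on $N$ or on the nodes.

Let $\xi(x)$, $x\in\R^n$, be a measurable, mean-square continuous, homogeneous isotropic Gaussian field with zero mean and unit variance. Its covariance function and spectral measure are related by
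\[
B(x)=B(\|x\|)=\int_{\R^n}e^{i\langle\lambda,x\rangle}F(d\lambda).
\]
Let $H_j$ be the monic Hermite polynomials. We fix a function $G$ with $\E G^2(\xi(0))<\infty$ and Hermite rank $m\ge1$, that is,
\[
G=C_0+\sum_{j\ge m}\frac{C_j}{j!}H_j,\qquad C_m\ne0.
\]

\begin{assumption}\label{a1}
$B(t)\sim t^{-\alpha}L(t)$ as $t\to\infty$, where $0<\alpha<n/m$ and $L$ is slowly varying at infinity.
\end{assumption}

\begin{assumption}\label{a2}
The measure $F$ has a density $f$ that is bounded outside every neighbourhood of the origin, and $f(\lambda)\sim c_1\|\lambda\|^{\alpha-n}L(1/\|\lambda\|)$ as $\lambda\to0$, with $c_1>0$.
\end{assumption}

These conditions follow from Assumptions 1 and 2 of~\cite{AO}, and they hold for the Cauchy covariance. The density may vanish outside a ball.

Fix $\delta\in(0,\alpha)$ such that $\varepsilon=n-m(\alpha+\delta)>0$. By the representation theorem~\cite[Theorem~1.3.1]{BGT}, there is a continuous function $b$ on $[1,\infty)$ such that $b(1)=1$, the ratio $B(t)/b(t)$ has a finite positive limit, and
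\[
(s/t)^{\alpha+\delta}\le b(t)/b(s)\le(s/t)^{\alpha-\delta},\qquad 1\le s\le t.
\]
Put $v_j(t)=t^nb^j(t)$. For $1\le j\le m$ and $1\le s\le t$ we have
\begin{equation}\label{v}
(t/s)^{\varepsilon}\le \frac{v_j(t)}{v_j(s)}\le(t/s)^n,\qquad
\int_{\|x\|\le t}|B(x)|^jdx\le Cv_j(t).
\end{equation}
Under Assumption~\ref{a2} there is $\lambda_0\in(0,1]$ such that, for all $t\ge1$,
\begin{gather}
f(\lambda)\le Cv_1(t)\ \text{ if }\|\lambda\|\ge1/t,\qquad F\{\|\lambda\|\le2/t\}\le Cb(t),\label{fup}\\
f(\lambda)\ge cv_1(t)\ \text{ if }0<\|\lambda\|\le\min(2/t,\lambda_0).\label{flow}
\end{gather}

We recall some facts about multiple Wiener--It\^o integrals, see~\cite{Major,Janson}. Let $\mathcal H$ be the real Hilbert space of $\psi\in L_2(F)$ with $\psi(-\lambda)=\overline{\psi(\lambda)}$. The functions $e_x(\lambda)=e^{i\langle\lambda,x\rangle}$ span a dense subspace of $\mathcal H$. Norms and scalar products in $\mathcal H^{\otimes j}$ carry the subscript $F$. The integrals $I_j$ of different orders are orthogonal, and $\E I_j^2(\psi)\le j!\|\psi\|_F^2$, with equality for symmetric $\psi$. The variable $I_j(e_{y_1}\otimes\dots\otimes e_{y_j})$ is a polynomial in $\xi(y_1),\dots,\xi(y_j)$, and $I_j(e_x^{\otimes j})=H_j(\xi(x))$. If $P_S$ is the orthogonal projection onto the span of $e_x$, $x\in S$, then
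\begin{equation}\label{cond}
\E\bigl(I_j(\psi)\mid\xi(x),\,x\in S\bigr)=I_j(P_S^{\otimes j}\psi).
\end{equation}

For a compactly supported $w\in L_2(\R^n)$,
\[
X(w)=\int w(x)G(\xi(x))dx=C_0\int w(x)dx+\sum_{j\ge m}\frac{C_j}{j!}I_j(\psi_j(w)),
\]
where $\psi_j(w)=\int w(x)e_x^{\otimes j}dx=\hat w(\lambda_1+\dots+\lambda_j)$. If the support of $w$ has diameter at most $t$, then $|B|\le1$ gives
\begin{equation}\label{tail}
\Var\sum_{j\ge k}\frac{C_j}{j!}I_j(\psi_j(w))\le C\|w\|_2^2\int_{\|x\|\le t}|B(x)|^kdx.
\end{equation}

Split $\R^{nj}$ into the sets $\Lambda_0=\{\max_k\|\lambda_k\|>1\}$ and $\Lambda_s=\{2^{-s}<\max_k\|\lambda_k\|\le2^{1-s}\}$, $s\ge1$.

\begin{lemma}\label{shell}
Under Assumptions~{\rm\ref{a1}} and~{\rm\ref{a2}}, $\|\psi_j(w)\mathbf 1_{\Lambda_s}\|_F^2\le C\|w\|_2^2\,v_j(2^s)$, where $C$ does not depend on $w$ and $s$.
\end{lemma}

\begin{proof}
By symmetry it is enough to integrate over the part of $\Lambda_s$ where $\|\lambda_1\|$ is the largest norm. There $f(\lambda_1)\le Cv_1(2^s)$ by~\eqref{fup}. The integral of $|\hat w(\lambda_1+\dots+\lambda_j)|^2$ in $d\lambda_1$ is at most $(2\pi)^n\|w\|_2^2$. Each remaining variable ranges over a set of $F$-measure at most $Cb(2^s)$.
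\end{proof}

\begin{definition}
A rule of order $d\in\mathbb N$ with $N$ nodes is a random variable
\[
R=\sum_{S\subset\cX,\ \#S\le d}R_S\bigl(\xi(x),\,x\in S\bigr),
\]
where $\cX$ is a non-random set of at most $N$ points, the $R_S$ are Borel functions, and every term is square integrable.
\end{definition}

\begin{definition}
In an adaptive rule with $N$ nodes, each node $x_k$ is a Borel function of $\xi(x_1),\dots,\xi(x_{k-1})$ and of an auxiliary random variable independent of $\xi$. The output $R$ is any square integrable Borel function of this variable and of $\xi(x_1),\dots,\xi(x_N)$. We assign the order $d=\infty$ to these rules. Whenever $d=\infty$, the sample paths of $\xi$ are assumed to be continuous.
\end{definition}

Continuity ensures that the values at random points do not depend on the version of the field. All rules may depend on $B$, $G$ and the weight.

\section{Optimal approximation of weighted functionals}\label{s3}

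Let $\Delta_T=\prod_{l=1}^n[0,T_l]$, $T=\max_lT_l$, and $\mathbf 1_n=(1,\dots,1)$. We use weights of the type introduced in~\cite{AO}.

\begin{assumption}\label{a3}
As $T\to\infty$, $T_l/T\to\theta_l>0$ for all $l$. The function $g$ is measurable and $g(Tx)/g(T\mathbf 1_n)\to g^*(x)$ uniformly on $[0,1]^n$. The limit $g^*$ is bounded and is not almost everywhere zero on $\Delta=\prod_l[0,\theta_l]$.
\end{assumption}

Put $w=g\mathbf 1_{\Delta_T}/g(T\mathbf 1_n)$ and
\[
X_T=X(w),\qquad \cE_d(T,N)=\inf_R\E(X_T-R)^2,
\]
where $R$ runs over the rules of order $d$ with $N$ nodes in $\Delta_T$.

\begin{remark}\label{rw}
The proofs use only the following properties of $w$: it vanishes outside $\Delta_T$, it is bounded uniformly in large $T$, and $w(T\cdot)\to g^*\mathbf 1_\Delta\neq0$ in $L_2$. No continuity of the weight is required.
\end{remark}

Let $a=\lceil m/d\rceil$, with $a=1$ for $d=\infty$. For $1\le N\le T^n$ define $r=r(T,N)\in[1,T]$ by
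\begin{equation}\label{r}
v_a(r)=\min\{v_a(T),\,T^n/N\}.
\end{equation}
By~\eqref{v}, doubling $N$ changes $r$ and $v_m(r)$ by bounded factors.

\begin{remark}
If $r<T$, a cube of side $r$ contains on average about $b^{-a}(r)$ nodes. With that many nodes, the sampling noise in the local mean of $H_a(\xi)$ is as large as the local mean itself. The next theorem says that fluctuations on scales above $r$ can be recovered, and those on scales below $r$ cannot.
\end{remark}

\begin{theorem}\label{main}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold and $d\in\mathbb N\cup\{\infty\}$. There are $c,C,T_0>0$ such that for $T\ge T_0$ and $1\le N\le cT^n$
\[
c\,T^nv_m(r)\le\cE_d(T,N)\le C\,T^nv_m(r).
\]
Moreover, $\Var X_T\asymp T^nv_m(T)$. The lower bound remains true if the nodes may lie anywhere in $\R^n$.
\end{theorem}

For constant $L$ this gives~\eqref{intro}. The proof needs three lemmas, in which Assumptions~\ref{a1} and~\ref{a2} are in force. The first one constructs the rules. Call a bounded compactly supported function $\varphi$ a kernel if $\int\varphi=1$ and its moments of orders $1,\dots,n-1$ vanish. Every cube supports a kernel, for instance a suitable polynomial on that cube.

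\begin{lemma}\label{upper}
Let $\varphi$ be a kernel, $w\in L_2(\R^n)$, $\rho\ge1$, $j\ge m$ and $q=\min(d,j)$. Let a bounded Borel set $E$ contain $\{w\ne0\}+\rho\operatorname{supp}\varphi$, and let $M\in\mathbb N$ satisfy $|E|\le KMv_a(\rho)$. Then there is a random element $\tilde\psi$ of $\mathcal H^{\otimes j}$, determined by $qM$ independent uniform points of $E$, such that for every position of these points $I_j(\tilde\psi)$ is a rule of order $q$ with them as nodes. Its mean $\bar\psi$ satisfies
\begin{align}
\|(\bar\psi-\psi_j(w))\mathbf 1_{\Lambda_s}\|_F^2&\le C\|w\|_2^2\,v_m(\rho)\,b^{j-m}(2^s)\min(2^s/\rho,\rho/2^s)^{\varepsilon},\label{bias}\\
\E\|\tilde\psi-\bar\psi\|_F^2&\le C\|w\|_2^2\,v_{\min(j,qa)}(\rho).\label{var}
\end{align}
The constants do not depend on $w,\rho,E,M,s$, and the one in~\eqref{bias} does not depend on $K$. Furthermore, $\min(j,qa)\ge m$.
\end{lemma}

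\begin{proof}
Write $j=j_1+\dots+j_q$ with positive integers that differ by at most one. Then $\sum_k\min(j_k,a)=\min(j,qa)$. This number is at least $m$, because either $q=j$, or $q=d$ and $da\ge m$. Let $Y_{ki}$, $k\le q$, $i\le M$, be the random points, let $\varphi_\rho=\rho^{-n}\varphi(\cdot/\rho)$, and put
\[
Z_k(x)=\frac{|E|}{M}\sum_{i=1}^M\varphi_\rho(Y_{ki}-x)\,e_{Y_{ki}}^{\otimes j_k},\qquad
\tilde\psi=\int w(x)\,Z_1(x)\otimes\dots\otimes Z_q(x)\,dx.
\]
Each term of the expanded product involves at most $q$ nodes, so $I_j(\tilde\psi)$ has order $q$.

If $w(x)\ne0$, then
\[
z_k(x):=\E Z_k(x)=\int\varphi_\rho(y-x)e_y^{\otimes j_k}dy=\hat\varphi(\rho\mu_k)e_x^{\otimes j_k},
\]
where $\mu_k$ is the sum of the $j_k$ frequency variables of the $k$-th factor. Hence $\bar\psi=\psi_j(w)\prod_k\hat\varphi(\rho\mu_k)$. The moment conditions give $|\hat\varphi(\lambda)-1|\le C\min(1,\|\lambda\|)^n$. Therefore
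\[
|\bar\psi-\psi_j(w)|\le C\min(1,\rho2^{-s})^n|\psi_j(w)|\quad\text{on }\Lambda_s,
\]
and~\eqref{bias} follows from Lemma~\ref{shell} and~\eqref{v}.

By independence,
\[
\E\|\tilde\psi\|_F^2=\iint w(x)w(x')\prod_{k=1}^q\Bigl[\Bigl(1-\frac1M\Bigr)\langle z_k(x),z_k(x')\rangle_F+\Theta(x,x')\Bigr]dx\,dx',
\]
where $\Theta(x,x')=|E|M^{-1}\int\varphi_\rho(y-x)\varphi_\rho(y-x')dy$. Expand the product. The term without $\Theta$ contributes $(1-1/M)^q\|\bar\psi\|_F^2\le\|\bar\psi\|_F^2$. The other terms vanish unless $\|x-x'\|\le C\rho$. For such $x,x'$ we have $|\Theta|\le CKb^a(\rho)$ and, by~\eqref{v},
\[
|\langle z_k(x),z_k(x')\rangle_F|\le C\rho^{-n}\int_{\|y\|\le C\rho}|B(y)|^{j_k}dy\le Cb^{\min(j_k,a)}(\rho).
\]
So these terms contribute at most $C\|w\|_2^2\rho^nb^{\min(j,qa)}(\rho)$, which proves~\eqref{var}.
\end{proof}

We turn to lower bounds. A real continuous function $u(y_1,\dots,y_m)$ in $L_2(\R^{nm})$ is called admissible if it is symmetric in $y_1,\dots,y_m$ and its spectrum lies in $\{\max_k\|\lambda_k\|\le\lambda_0\}$. For every real $u\in L_2$ with such a spectrum put
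\[
\chi_u=\frac{\hat u}{(2\pi)^{nm}f(\lambda_1)\cdots f(\lambda_m)},\qquad
\|u\|_*^2=\|\chi_u\|_F^2=\int\frac{|\hat u|^2\,d\lambda_1\cdots d\lambda_m}{(2\pi)^{2nm}f(\lambda_1)\cdots f(\lambda_m)},
\]
with $\chi_u=0$ outside the spectrum. The norm is finite by~\eqref{flow}. For admissible $u$, Fourier inversion gives
\begin{equation}\label{rep}
\langle\chi_u,e_{y_1}\otimes\dots\otimes e_{y_m}\rangle_F=u(y_1,\dots,y_m),\qquad
\langle\chi_u,\psi_m(w)\rangle_F=\int w(x)u(x,\dots,x)dx.
\end{equation}
We say that a function of $y_1,\dots,y_m$ avoids a set $\cX$ if it vanishes whenever $a$ of its arguments are equal to the same point of $\cX$. Define
\[
\cL(T,N)=\inf_{\cX\subset\R^n,\ \#\cX\le N}\ \sup_u\ \frac{\langle\chi_u,\psi_m(w)\rangle_F^2}{\|u\|_*^2},
\]
where the supremum is taken over admissible $u\not\equiv0$ that avoid $\cX$.

\begin{lemma}\label{dual}
If $d<\infty$, or if $d=\infty$ and $G=C_mH_m/m!$, then $\cE_d(T,N)\ge C_m^2\cL(T,N)/m!$.
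\end{lemma}

\begin{proof}
Let $d<\infty$, let $R$ be a rule with the set of nodes $\cX$, and let $u$ avoid $\cX$. If $S\subset\cX$ and $\#S\le d$, then every $m$-tuple of points of $S$ contains some point at least $a$ times. By~\eqref{rep}, $P_S^{\otimes m}\chi_u=0$. Hence, by~\eqref{cond}, $\zeta=I_m(\chi_u)$ is orthogonal to $R$. Thus
\[
\E\,\zeta(X_T-R)=C_m\langle\chi_u,\psi_m(w)\rangle_F,\qquad \E\zeta^2=m!\|u\|_*^2,
\]
and the Cauchy--Schwarz inequality gives the claim.

Let $d=\infty$. Given the data of an adaptive rule, the conditional law of $\xi$ is the Gaussian law that one would obtain if the realised nodes had been fixed in advance. This standard fact, see~\cite[Chapter~6]{TWW}, follows by induction. Given the auxiliary variable and the first $k$ observations, the next node is fixed, so the next step conditions a Gaussian law on its value at a fixed point.

Thus, conditionally, $\xi(x)$ is distributed as the field $\xi_0(x)+I_1(Qe_x)$. Here $\xi_0$ is a known continuous function, $Q=\mathrm{Id}-P_{\cX}$, and $\cX$ is the realised set of nodes. The variable $H_m(\xi_0(x)+I_1(Qe_x))$ is a monic polynomial of degree $m$ in $I_1(Qe_x)$. Its component in the $m$-th chaos is therefore $I_m((Qe_x)^{\otimes m})$. So the conditional variance of $X_T$ is at least $C_m^2\|Q^{\otimes m}\psi_m(w)\|_F^2/m!$.

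Since $a=1$, a function $u$ that avoids $\cX$ vanishes as soon as one argument is a node. By~\eqref{rep}, $Q^{\otimes m}\chi_u=\chi_u$, whence
\[
|\langle\chi_u,\psi_m(w)\rangle_F|\le\|u\|_*\|Q^{\otimes m}\psi_m(w)\|_F.
\]
The conditional variance is thus almost surely at least $C_m^2\cL(T,N)/m!$.
\end{proof}

The next lemma is the key step. For $U\subset\{1,\dots,m\}$ we write $y_U=(y_k)_{k\in U}$.

\begin{lemma}\label{mult}
For every $\cX\subset\R^n$ with $\#\cX\le N$ there are a function $\beta:\R^n\to[0,1]$ with $\int\beta\le CN$ and a real symmetric function
\[
V(y_1,\dots,y_m)=\sum_{U\subset\{1,\dots,m\}}V_U(y_U),\qquad V_\emptyset=1,
\]
with the following properties.
\begin{itemize}
\item[(i)] $V$ avoids $\cX$, and $|1-V(x,\dots,x)|\le C\beta(x)$.
\item[(ii)] For $U\neq\emptyset$, the function $V_U$ is bounded and continuous, and its spectrum lies in $\{\max_{k\in U}\|\lambda_k\|\le\lambda_0/2\}$.
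\item[(iii)] For $U\ne\emptyset$ and every measurable $h:\R^n\to[0,1]$,
\[
\int V_U^2(y_U)\prod_{k\in U}h(y_k)\,dy_U\le C\max\Bigl\{1,\int\beta h\Bigr\}^{\#U/a}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider the space of real functions in $L_2(\R^n)$ with spectrum in the centred ball of radius $\lambda_0/((m+1)2^{m+1})$. Evaluation at $x$ is represented in this space by a function $k_x$, and $\kappa=\|k_x\|_2^2$ does not depend on $x$. Let $P$ be the orthogonal projection onto the span of $k_x$, $x\in\cX$, and let $(\phi_i)$ be an orthonormal basis of this span. Put
\[
\Pi(x,y)=\kappa^{-1}\langle Pk_x,Pk_y\rangle_{L_2}=\kappa^{-1}\sum_i\phi_i(x)\phi_i(y),\qquad\beta(x)=\Pi(x,x).
\]
Then $|\Pi|\le1$, $\beta=1$ on $\cX$, and
\begin{equation}\label{Pi}
\int\beta(x)dx\le N/\kappa,\qquad\int\Pi^2(x,y)dy=\beta(x)/\kappa\le1/\kappa.
\end{equation}
Letting $A$ run over the $a$-element subsets of $\{1,\dots,m\}$, define
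\[
\Pi_A(y)=\prod_{k,l\in A,\ k\le l}\Pi(y_k,y_l),\qquad V=\prod_A(1-\Pi_A).
\]
If all $y_k$, $k\in A$, equal the same node, then $\Pi_A=1$. On the diagonal, $0\le\Pi_A(x,\dots,x)\le\beta(x)$. This proves (i).

Let $V_U$ be the sum of the terms $(-1)^{\#\mathcal A}\prod_{A\in\mathcal A}\Pi_A$ over all families $\mathcal A$ with union $U$. Each such term is a finite linear combination of products of functions $\phi_i(y_k)$, with at most $(m+1)2^m$ factors for each $k$. This proves (ii).

For (iii), fix a family $\mathcal A$ and join two indices of $U$ if they lie in a common $A\in\mathcal A$. Every component of this graph has at least $a$ vertices, so there are at most $\#U/a$ components. Choose a rooted spanning tree in each of them. Since all factors are at most one in modulus,
\[
\prod_{A\in\mathcal A}\Pi_A^2(y)\prod_{k\in U}h(y_k)\le\prod_{\text{roots }k}\beta(y_k)h(y_k)\prod_{\text{tree edges }\{k,l\}}\Pi^2(y_k,y_l).
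\]
Integrate out the leaves one at a time, using~\eqref{Pi}. Each component leaves a factor of at most $C\int\beta h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: the upper bound.} We show that for large $T$, $1\le N\le T^n$ and every $w\in L_2(\Delta_T)$ there is a rule of order $d$ with $N$ non-random nodes in $\Delta_T$ such that
\begin{equation}\label{up}
\E(X(w)-R)^2\le C\|w\|_2^2\,v_m(r),
\end{equation}
where $C$ does not depend on $w$. By~\eqref{tail} and~\eqref{v}, $\Var X(w)\le C\|w\|_2^2v_m(T)$. So for $r=T$ a constant rule suffices.

Let $r<T$. Then $N=T^n/v_a(r)\ge b^{-a}(T)$ is large. Fix an integer $J>n/\alpha$. By~\eqref{tail}, the terms with $j\ge J$ have total variance at most $C\|w\|_2^2$, and we discard them.

Cut $\Delta_T$ into $2^n$ congruent boxes by halving its sides. For each box choose a kernel supported in a small cube at the origin, in the orthant that points from the box towards the centre of $\Delta_T$. The kernels can be fixed so that, for large $T$ and all $\rho\le T$, the box plus $\rho\operatorname{supp}\varphi$ lies in $\Delta_T$. Apply Lemma~\ref{upper} to the restriction of $w$ to each box and to each $m\le j<J$, with
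\[
E=\Delta_T,\qquad\rho=r,\qquad M=\lfloor N/(2^nJ^2)\rfloor.
\]
Add the resulting rules with the coefficients $C_j/j!$, and add the constant $C_0\int w$. At most $N$ nodes are used. By~\eqref{bias}, summed over $s$, and~\eqref{var}, the bound~\eqref{up} holds on average over the nodes. Hence it holds for some choice of them.

\emph{Step 2: a test function.} Fix $\cX$ with $\#\cX\le N$, and take $\beta$ and $V$ from Lemma~\ref{mult}. Fix a Schwartz function $h\not\equiv0$ with $0\le h\le1$ and spectrum in the unit ball. Let $\tau\in(0,1)$ and $K\ge1$ be constants to be chosen, and put $\rho=\tau r$. Once $\tau$ is fixed, we can ensure $\rho\ge2/\lambda_0$ by taking $T$ large and $N/T^n$ small. Define $h_z(y)=h((y-z)/\rho)$ and
\begin{equation}\label{u0}
D=\Bigl\{z:\int\beta h_z\le Kb^{-a}(\rho)\Bigr\},\qquad
u_0(y)=\rho^{-n}\int_Dw(z)\prod_{k=1}^mh_z(y_k)\,dz.
\end{equation}
The spectrum of $u_0$ lies in $\{\max_k\|\lambda_k\|\le1/\rho\}$. Hence $u=u_0V$ is admissible and avoids $\cX$.

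Markov's inequality and~\eqref{r} give $|\R^n\setminus D|\le CNv_a(\rho)/K\le CT^n/K$. Also,
\begin{equation}\label{diag}
\int w(x)u_0(x,\dots,x)dx=\int_Dw(z)\int w(z+\rho x)h^m(x)\,dx\,dz.
\end{equation}
We have $\rho/T\le\tau$. By Remark~\ref{rw} and the continuity of translations in $L_2$, the right-hand side divided by $T^n$ is arbitrarily close to $\|h\|_m^m\|g^*\mathbf 1_\Delta\|_2^2>0$ if $\tau$ is small and $K,T$ are large. Fix such $\tau$ and $K$. Since $|u_0|\le C$, property (i) shows that replacing $u_0$ by $u$ changes the left-hand side of~\eqref{diag} by at most $CN$. So, for small $N/T^n$,
\begin{equation}\label{num}
\langle\chi_u,\psi_m(w)\rangle_F\ge cT^n.
\end{equation}

\emph{Step 3: its norm.} Put
\[
\omega(y)=\rho^{-n}\int_{\{w\ne0\}}h_z(y)dz\le\|h\|_1,\qquad
W(y)=\rho^{-n}\int_Dw^2(z)\prod_{k=1}^mh_z(y_k)\,dz.
\]
The Cauchy--Schwarz inequality and $h\le1$ give
\begin{equation}\label{CS}
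u_0^2(y)\le\omega(y_1)W(y).
\end{equation}
For each $z\in D$, apply (iii) with $h_z$ to the variables $y_U$ and integrate the other variables directly. This yields
\begin{equation}\label{W}
\int V_U^2W\,dy\le C\|w\|_2^2\,\rho^{n(m-\#U-1)}b^{-\#U}(\rho)=C\|w\|_2^2\,\frac{v_1^{m-\#U}(\rho)}{v_m(\rho)}.
\end{equation}
On the spectrum of $u_0V_U$ we have $\|\lambda_k\|\le\lambda_0$ for $k\in U$ and $\|\lambda_k\|\le1/\rho$ for $k\notin U$. By~\eqref{flow}, $\prod_kf(\lambda_k)\ge cv_1^{m-\#U}(\rho)$ there. Plancherel's identity, \eqref{CS} and~\eqref{W} now give $\|u_0V_U\|_*^2\le C\|w\|_2^2/v_m(\rho)$ for every $U$. Hence $\|u\|_*^2\le CT^n/v_m(r)$. Together with~\eqref{num}, this proves
\begin{equation}\label{L}
\cL(T,N)\ge cT^nv_m(r).
\end{equation}
For $d<\infty$, Lemma~\ref{dual} completes the lower bound. The case $N=1$, where $r=T$, gives $\Var X_T\ge cT^nv_m(T)$.

\emph{Step 4: adaptive rules.} Let $d=\infty$. Write $X_T=X'+X''$, where $X'$ is the component in the $m$-th chaos. Since $B(t)\to0$ and $v_m(t)\to\infty$, \eqref{tail} and~\eqref{v} give
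\begin{equation}\label{high}
\Var X''=o(T^nv_m(T)).
\end{equation}
We claim that $X''$ can be approximated with $N$ non-random nodes and error $o(T^nv_m(r))$ as $r\to\infty$. For $r=T$ this is~\eqref{high}. For $r<T$, repeat Step~1 with $j>m$ only. The sum of~\eqref{bias} over $s$ is $o(T^nv_m(r))$ because of the factor $b^{j-m}(2^s)$. The same is true of~\eqref{var}, because now $\min(j,qa)=j$, and of the discarded terms.

Subtracting this approximation from an adaptive rule for $X_T$ gives an adaptive rule for $X'$ with $2N$ nodes. By Lemma~\ref{dual},
\begin{equation}\label{adapt}
C_m^2\cL(T,2N)/m!\le2\cE_\infty(T,N)+o(T^nv_m(r)),\qquad r\to\infty.
\end{equation}
As $r$ is large for large $T$ and small $N/T^n$, the lower bound follows from~\eqref{L}.
\end{proof}

\section{Sampling thresholds and applications}\label{s4}

We first characterise the sample sizes for which the best rule captures asymptotically all of the variance of the integral, and those for which it captures none.

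\begin{theorem}\label{thr}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold, $d\in\mathbb N\cup\{\infty\}$, and $N=N(T)\ge1$. Then, as $T\to\infty$,
\begin{align*}
\cE_d(T,N)/\Var X_T\to0\quad&\text{if and only if}\quad NB^a(T)\to\infty,\\
\cE_d(T,N)/\Var X_T\to1\quad&\text{if and only if}\quad NB^a(T)\to0.
\end{align*}
\end{theorem}

\begin{proof}
For $N\le cT^n$ the ratio has the order $v_m(r)/v_m(T)$, while $v_a(T)/v_a(r)=\max\{1,Nb^a(T)\}$. By~\eqref{v}, both conditions in the first line mean that $r/T\to0$. Larger $N$ are covered by the monotonicity of $\cE_d$ in $N$, since $T^nb^a(T)\to\infty$.

For the second line we may assume $G=H_m$, by~\eqref{high}. Put $\psi=\psi_m(w)$, so that $m!\|\psi\|_F^2=\Var X_T\asymp T^nv_m(T)$.

Suppose that $Nb^a(T)\to0$, and let $0<\eta<1/3$. By Lemma~\ref{shell} and~\eqref{v}, the restriction of $\psi$ to $\{\max_k\|\lambda_k\|>1/(\tau T)\}$ has squared norm at most $C\tau^\varepsilon\|\psi\|_F^2$ for small $\tau$ and large $T$. Let $\chi$ be the restriction of $\psi$ to the set where $\epsilon_T\le\|\lambda_k\|\le1/(\tau T)$ for all $k$. For a small fixed $\tau$ and sufficiently small $\epsilon_T>0$ we have $\|\psi-\chi\|_F\le2\eta\|\psi\|_F$. The function $\chi\prod_kf(\lambda_k)$ is bounded and compactly supported. So $\chi=\chi_{u_0}$ for an admissible $u_0$.

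Given $\cX$, take $V$ from Lemma~\ref{mult}, and let $U\ne\emptyset$. Up to a constant factor, the Fourier transform of $u_0V_U$ is the convolution of $\chi\prod_kf(\lambda_k)$ with $\hat V_U$ in the variables $\lambda_U$. The inequalities of Young and Cauchy--Schwarz, and~\eqref{fup}, give
\begin{align*}
\int|\widehat{u_0V_U}|^2d\lambda_U&\le C\|V_U\|_2^2\Bigl(\int|\chi|\prod_{k\in U}f(\lambda_k)\,d\lambda_U\Bigr)^2\prod_{k\notin U}f^2(\lambda_k)\\
&\le C\|V_U\|_2^2\,b^{\#U}(\tau T)\Bigl(\int|\chi|^2\prod_{k\in U}f(\lambda_k)\,d\lambda_U\Bigr)\prod_{k\notin U}f^2(\lambda_k).
\end{align*}
Divide by $\prod_{k\notin U}f(\lambda_k)$ and integrate in the remaining variables. Using $f\ge c$ on $\{\|\lambda\|\le\lambda_0\}$ and (iii) with $h\equiv1$, we obtain
\[
\|u_0V_U\|_*^2\le C\bigl(Nb^a(\tau T)\bigr)^{\#U/a}\|\psi\|_F^2=o(\|\psi\|_F^2),
\]
uniformly in $\cX$. Thus, for large $T$, the function $u=u_0V$ is admissible, avoids $\cX$, and satisfies $\|\psi-\chi_u\|_F\le3\eta\|\psi\|_F$. Hence $\cL(T,N)\ge(1-9\eta^2)\|\psi\|_F^2$. As $\cE_d\le\Var X_T$, Lemma~\ref{dual} shows that the ratio tends to one.

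Conversely, suppose that $Nb^a(T)$ stays away from zero along a sequence. Apply Lemma~\ref{upper} on the $2^n$ boxes of Step~1, with $j=m$, $\rho=\tau T$ and $M=\lfloor N/(2^nm)\rfloor$, and let $\tilde\psi$ be the sum of the results. For a small fixed $\tau$, \eqref{bias} gives $\|\E\tilde\psi-\psi\|_F\le\|\psi\|_F/2$. By~\eqref{var}, $\E\|\tilde\psi\|_F^2\le C\|\psi\|_F^2$ along the sequence. Consequently,
\[
\E\|\psi-t\tilde\psi\|_F^2\le(1-t+Ct^2)\|\psi\|_F^2,\qquad t>0.
\]
Taking $t=1/(2C)$ shows that the ratio stays away from one.
\end{proof}

\begin{remark}
If the standardised integral $X_T$ has a weak limit, as in~\cite{LO,AO2}, then suitable rules with $NB^a(T)\to\infty$ have the same limit. If $NB^a(T)\to0$, every rule of order $d$ is asymptotically uncorrelated with $X_T$.

For example, take the planar field with $B(x)=(1+\|x\|^2)^{-1/4}$, and let $X_T$ be the area of $\{x\in[0,T]^2:|\xi(x)|>1\}$. Here $m=2$ and $\alpha=1/2$. The unit lattice has about $T^2$ points in the square. Additive functionals, including every weighted count of the nodes in the excursion set, need $N\gg T$. Rules of order two need only $N\gg T^{1/2}$, and with $N\asymp T$ their optimal relative error has the order $T^{-1/3}$.
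\end{remark}

The constants in Theorem~\ref{main} depend on the weight. The next result identifies this dependence. Let $\gamma$ be as in~\eqref{intro}, and put $p=2/(1+\gamma)\in[1,2)$.

\begin{theorem}\label{wt}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold, $d\in\mathbb N\cup\{\infty\}$, $NB^a(T)\to\infty$ and $N/T^n\to0$. Then
\[
c\|g^*\mathbf 1_\Delta\|_p^2\le\liminf_{T\to\infty}\frac{\cE_d(T,N)}{T^nv_m(r)}\le\limsup_{T\to\infty}\frac{\cE_d(T,N)}{T^nv_m(r)}\le C\|g^*\mathbf 1_\Delta\|_p^2,
\]
where $c$ and $C$ do not depend on $g$.
\end{theorem}

\begin{proof}
Here $r\to\infty$, $r/T\to0$ and $v_a(r)=T^n/N$. Put $\sigma_T=T^nv_m(r)$. In this proof $c$, $C$ and the constants in $\asymp$ do not depend on the weight, although the value of $T$ from which an estimate holds may do so.

By~\eqref{up}, a rule for $X(w')$ with $N$ nodes and error $\cE$ yields a rule for $X(w)$ with $2N$ nodes and error at most $2\cE+C\|w-w'\|_2^2v_m(r)$. Doubling $N$ changes $\sigma_T$ by a bounded factor, and $p\le2$. By density in $L_2$ and homogeneity, it is therefore enough to treat $w(x)=g^*(x/T)$, where $\|g^*\|_p=1$ and $g^*$ is a linear combination of indicators of disjoint closed cubes in the interior of $\Delta$.

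For $i\in\mathbb Z$, let $E_i$ be the union of the cubes on which $2^i\le|g^*|^{-p/(n-a\alpha)}<2^{i+1}$. We keep only the finitely many $i$ with $E_i\ne\emptyset$. Put
\[
w_i=w\mathbf 1_{TE_i},\qquad r_i=2^ir,\qquad\nu_i=\int_{E_i}|g^*|^p,
\]
so that $\sum_i\nu_i=1$. Regular variation and the identity $2-p\gamma=p$ give
\begin{equation}\label{alloc}
\|w_i\|_2^2\,v_m(r_i)\asymp\nu_i\sigma_T,\qquad|TE_i|\asymp\nu_iNv_a(r_i).
\end{equation}

For the upper bound, take a closed neighbourhood $E_i'$ of $E_i$ in the interior of $\Delta$ with $|E_i'|\le2|E_i|$. For $m\le j<J$, apply Lemma~\ref{upper} to $w_i$ with a fixed kernel, $\rho=r_i$, $E=TE_i'$ and $M=\lfloor\nu_iN/J^2\rfloor$. Use independent points for different $i$. The variances~\eqref{var} then add up to at most $C\sigma_T$. By~\eqref{bias} and Young's inequality for sequences, the squared norm of the total bias is at most
\[
C\sigma_T\sum_s\Bigl(\sum_i\nu_i^{1/2}\,2^{-\varepsilon|s-i-\log_2r|/2}\Bigr)^2\le C\sigma_T.
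\]
The terms with $j\ge J$ contribute $o(\sigma_T)$.

For the lower bound, fix $\cX$. Let $D_i,u_i,\omega_i,W_i$ be the objects $D,u_0,\omega,W$ of Steps~2 and~3, built from $w_i$ with $\rho=r_i$. Put $t_i=v_m(r_i)$ and $u=V\sum_it_iu_i$. The sets $E_i$ are at positive distances from each other and $r_i=o(T)$, so $\sum_i\omega_i\le2\|h\|_1$ for large $T$. Markov's inequality gives $|TE_i\setminus D_i|\le K^{-1}v_a(r_i)\int\beta\omega_i$. Hence, by~\eqref{alloc},
\[
\sum_i\nu_i\frac{|TE_i\setminus D_i|}{|TE_i|}\le\frac{C}{KN}\int\beta\sum_i\omega_i\le\frac CK.
\]
Fix $K$, independently of the weight, so that the right-hand side is at most $1/2$. We argue as in~\eqref{diag}, using (i), $N=o(T^n)$, and the fact that $|g^*|$ varies by a bounded factor on $E_i$. Uniformly in $\cX$, this gives
\[
\langle\chi_u,\psi_m(w)\rangle_F=\|h\|_m^m\sum_it_i\int_{D_i}w_i^2+o(\sigma_T)\ge c\sigma_T.
\]

For any set $\mathcal I$ of indices, \eqref{CS} and the bound on $\sum_i\omega_i$ imply $(\sum_{i\in\mathcal I}t_iu_i)^2\le C\sum_{i\in\mathcal I}t_i^2W_i$. By~\eqref{W} and~\eqref{alloc},
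\[
\Bigl\|V_U\sum_{i\in\mathcal I}t_iu_i\Bigr\|_2^2\le C\sigma_T\sum_{i\in\mathcal I}\nu_i\,v_1^{m-\#U}(r_i).
\]
If $\#U=m$, this and~\eqref{flow} give $\|V_U\sum_it_iu_i\|_*^2\le C\sigma_T$. If $\#U<m$, split the frequencies into the sets $\{2^{-s}<\max_{k\notin U}\|\lambda_k\|\le2^{1-s}\}$. Only the indices with $r_i<2^s$ contribute on the $s$-th set, and $\prod_kf(\lambda_k)\ge cv_1^{m-\#U}(2^s)$ on the part of the spectrum that lies in it. Hence, by~\eqref{v},
\[
\Bigl\|V_U\sum_it_iu_i\Bigr\|_*^2\le C\sigma_T\sum_i\nu_i\sum_{s:\,2^s>r_i}\Bigl(\frac{v_1(r_i)}{v_1(2^s)}\Bigr)^{m-\#U}\le C\sigma_T.
\]
Thus $\cL(T,N)\ge c\sigma_T$. Lemma~\ref{dual} and~\eqref{adapt} complete the proof.
\end{proof}

\begin{remark}
The rule in this proof allocates nodes in proportion to $|g^*|^p$. For additive functionals $p=1$, as in classical importance sampling. For $m,d\ge2$ one has $1<p<2$.
\end{remark}

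Assumptions~\ref{a1} and~\ref{a2} are often regarded as two descriptions of the same long-range dependence. For sampling they differ sharply: the decay of the covariance alone does not determine the threshold.

\begin{theorem}\label{ex}
Let $n\ge2$ and $0<\alpha<\min\{n/m,(n-1)/2\}$. There is a homogeneous isotropic Gaussian field that satisfies Assumption~{\rm\ref{a1}} with constant $L$ and has the following property. For every $G$ of Hermite rank $m$, under Assumption~{\rm\ref{a3}},
\[
\cE_m(T,N)/\Var X_T\to0\quad\text{whenever}\quad N\ge(8\log^2T)^n.
\]
\end{theorem}

\begin{proof}
Put $\varrho_k=e^{-\sqrt k}$, $k\ge0$. Let $F$ spread the mass $\varrho_k^\alpha-\varrho_{k+1}^\alpha$ uniformly over the sphere of radius $\varrho_k$. The function $\Phi(s)=F\{\|\lambda\|\le s\}$ satisfies $\Phi(s)\le s^\alpha$, and $\Phi(s)\sim s^\alpha$ as $s\to0$. The Fourier transform of the uniform distribution on the unit sphere is given by
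\[
Y_n(s)=2^{(n-2)/2}\Gamma(n/2)s^{(2-n)/2}J_{(n-2)/2}(s),\qquad |Y_n(s)|\le C(1+s)^{-(n-1)/2}.
\]
Since $\alpha<(n-1)/2$, the tails of the following integrals are uniformly small. So, as $t\to\infty$,
\[
t^\alpha B(t)=\int_0^\infty Y_n(s)\,d\bigl(t^\alpha\Phi(s/t)\bigr)\to\alpha\int_0^\infty Y_n(s)s^{\alpha-1}ds=\frac{2^\alpha\Gamma(\frac n2)\Gamma(1+\frac\alpha2)}{\Gamma(\frac{n-\alpha}2)}=:L.
\]
Thus Assumption~\ref{a1} holds. Put $\psi=\psi_m(w)$. By dominated convergence,
\begin{equation}\label{riesz}
T^{m\alpha-2n}\|\psi\|_F^2\to L^m\int_\Delta\int_\Delta\frac{g^*(x)g^*(y)}{\|x-y\|^{m\alpha}}\,dx\,dy.
\end{equation}
The limit is positive, as the Riesz kernel is strictly positive definite. The estimate~\eqref{high} did not use Assumption~\ref{a2}, so we may take $G=H_m$.

Let $\vartheta$ be a Schwartz probability density with $0\le\hat\vartheta\le1$ and spectrum in the unit ball, and let $\vartheta_t=t^{-n}\vartheta(\cdot/t)$. For $\Omega_K=\{\max_k\|\lambda_k\|\le K/T\}$ we have
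\[
\|\psi\mathbf 1_{\Omega_K}\|_F^2\ge\int|\psi|^2\prod_{k=1}^m\hat\vartheta(T\lambda_k/K)F(d\lambda_k)=\iint w(x)w(y)(B*\vartheta_{T/K})^m(x-y)\,dx\,dy.
\]
The function $T^\alpha(B*\vartheta_{T/K})(Tx)$ is bounded in modulus by $C\|x\|^{-\alpha}$. It tends to $L\|x\|^{-\alpha}$ when first $T\to\infty$ and then $K\to\infty$. Comparison with~\eqref{riesz} shows that for every $\eta>0$ there is $K$ such that $\|\psi-\psi\mathbf 1_{\Omega_K}\|_F\le\eta\|\psi\|_F$ for large $T$.

Let $l\sim\log^2T$ be the number of radii larger than $2K/T$, and put $q(t)=\prod_{k<l}(1-t/\varrho_k^2)$. Let $P$ be the product of $q$ and the Taylor polynomial of degree $2l$ of $1/q$ at zero. Then $P(\varrho_k^2)=0$ for $k<l$. The Taylor coefficients of $1/q$ are nonnegative. Hence $0\le P\le1$ on $[0,(2K/T)^2]$, and
\[
1-P(t)\le\frac{2^{-2l}}{q(2t)}\le2^{-l},\qquad0\le t\le(K/T)^2.
\]
Let $\psi^{(l)}$ be the Taylor polynomial of degree $l$ of $\psi$ at zero. The set $\Omega_{2K}$ has $F^{\otimes m}$-measure $O(T^{-m\alpha})$, and on this set
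\[
|\psi-\psi^{(l)}|\le CT^n(2Km\sqrt n)^{l+1}/(l+1)!=o(T^n).
\]
The product $\prod_kP(\|\lambda_k\|^2)$ vanishes $F^{\otimes m}$-almost everywhere outside $\Omega_{2K}$. So $\tilde\psi=\psi^{(l)}\prod_kP(\|\lambda_k\|^2)$ satisfies
\[
\|\psi-\tilde\psi\|_F\le\bigl(\eta+m2^{-l}+o(1)\bigr)\|\psi\|_F.
\]

Finally, $\tilde\psi$ is a real polynomial in the coordinates of $i\lambda_1,\dots,i\lambda_m$, of degree at most $7l$ in each of them. Replace every such coordinate $is$ by $(e^{i\epsilon s}-1)/\epsilon$. As $\epsilon\to0$, the result converges to $\tilde\psi$ uniformly on the support of $F^{\otimes m}$. It is a real linear combination of products $e_{y_1}\otimes\dots\otimes e_{y_m}$ with $y_k\in\epsilon\{0,\dots,7l\}^n$. Its multiple integral is therefore a rule of order $m$ with $(7l+1)^n\le(8\log^2T)^n$ nodes in $\Delta_T$, for large $T$ and small $\epsilon$. Since $\eta$ is arbitrary, the theorem follows.
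\end{proof}

\section{Conclusion}\label{s5}

Under Assumptions~\ref{a1}--\ref{a3}, a weighted integral functional can be reproduced from far fewer observations than the lattice sums of~\cite{LT,AO,AO2} use. The Hermite rank sets the required number for additive functionals. For rules of order $d$ it enters only through $\lceil m/d\rceil$, and for unrestricted rules it does not affect the threshold at all. The rates were obtained up to constant factors and for sample sizes below a small multiple of the volume. For larger samples one should expect the local smoothness of the field to matter.

The following problems remain open:
\begin{itemize}
\item to find the exact constant in Theorem~\ref{wt} and to decide whether adaptive sampling lowers it;
\item to treat rectangles with $T_l/T\to0$ for some $l$, and the boundary case $\alpha=n/m$;
\item to describe the spectral measures for which the threshold in Theorem~\ref{thr} remains valid.
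\end{itemize}

\end{document}
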